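# Maximum k-Regular Induced Subgraphs of Random Regular Graphs of Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the maximum order of a $k$-regular induced subgraph of a random $d$-regular graph on $n$ vertices, for every fixed $d$ above an absolute constant and every $k$ with $2\le k<d$. Either there is, with high probability, no such nonempty subgraph, or the maximum order is $\alpha n-\beta\log n$ up to an error that is bounded in probability. One explicit function decides between the two cases and gives $\alpha$ and $\beta$. The change occurs at $k=(e^2d^2/2\pi)^{1/3}+O(1)$. The same formula is shown to fail for strong-matchings ($k=1$).

The result is used to evaluate the known upper bounds on these graphs. In the feasible case, as $d\to\infty$, the Lagrangian dual bound is always asymptotically tight, while the convex quadratic bound is asymptotically tight only when $k/\sqrt d\to\infty$.

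**keywords:** regular induced subgraphs; random regular graphs; second moment method; Lagrangian relaxation

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices, adjacency matrix $A_G$ and least eigenvalue $-\tau_G$. A set $S\subseteq V$ is called a *solution* if the subgraph induced by $S$ is $k$-regular. The $k$-Regular Induced Subgraph ($k$-RIS) problem asks for the largest order $\alpha_k(G)$ of a solution. It is NP-hard for every fixed $k$ [4]. Agra, Dahl, Haufmann and Pinheiro [1] study it through the integer program

$$
\begin{array}{lll}
(IP)&\max\ \sum_{i\in V}x_i&\\
(i)&\sum_{j:ij\in E}y_{ij}=kx_i&(i\in V),\\
(ii)&x_i+x_j-1\le y_{ij}\le \min\{x_i,x_j\}&(ij\in E),\\
(iii)&x_i,\ y_{ij}\in\{0,1\}.&
\end{array}\tag{1}
$$

Write $V(P)$ for the value of a problem $P$. Let $(DLIP)$ be the Lagrangian dual of (1) with respect to the equations (i). Let

$$\upsilon_k(G)=\max_{x\ge0}\Big\{2\sum_i x_i-\frac{x^T(A_G+\tau_GI)x}{k+\tau_G}\Big\}$$

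be the convex quadratic bound of [4], and let $(QIP)$ be the same program with binary variables. It is proved in [1] that

$$\alpha_k(G)=V(IP)\le V(DLIP)\le V(QIP)\le\upsilon_k(G).\tag{2}$$

These bounds are compared in [1] on random graphs with 50 vertices, among other instances. Here we ask what happens on large random instances: when is there a nonempty solution, what is the optimal value, and which bounds come close to it?

For $k=0$ the optimal value is the independence number. Ding, Sly and Sun [6] determined it, up to bounded fluctuations, for random regular graphs of large fixed degree. Their constant is strictly smaller than the one given by the expected number of solutions. In the binomial random graph $G(n,d/n)$, the largest strong-matching and the longest induced cycle have about $2n\log d/d$ vertices when $d$ is large. This is due to Cooley, Draganić, Kang and Sudakov [5] and to Draganić, Glock and Krivelevich [7], respectively. The study of long induced cycles in sparse random graphs goes back to Frieze and Jackson [9].

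The arguments of [5, 7] build a solution from small pieces and use concentration inequalities. This approach is not available for $k\ge3$. In a sparse random graph every nonempty solution then has linear order, and changing one edge can destroy all of it. We know of no earlier determination of the optimal value in this range. The closest results concern regular subgraphs that need not be induced [3], and dense random graphs: Krivelevich, Sudakov and Wormald [11] showed that the largest regular induced subgraph of $G(n,1/2)$ has order $\Theta(n^{2/3})$.

Our contributions concern random $d$-regular graphs, where $d$ is fixed and exceeds an absolute constant, which we do not compute. (i) For every $2\le k<d$ we decide whether a nonempty solution exists with high probability. The threshold is $k=(e^2d^2/2\pi)^{1/3}+O(1)$. (ii) When solutions exist, we determine the optimal value up to an error that is bounded in probability. It is the value predicted by the expected number of solutions. (iii) We show that this prediction is wrong for $k=1$, so the assumption $k\ge2$ is needed. (iv) We evaluate the bounds in (2).

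We use the second moment method with the small subgraph conditioning of Robinson and Wormald [15]. The idea that a first moment bound can be exact when solutions are isolated appears in the work of Zdeborová and Mézard [17] on locked constraint satisfaction problems. It was made rigorous for certain occupation problems in [13, 14]. For the entropy form of such moment calculations see [2]. The main new step here is the optimization over pairs of solutions in Lemmas 4.2 and 4.3, which is uniform in $k$.

The paper is organized as follows. Section 2 states the main theorem and Section 3 treats the first moment. Pairs of solutions are studied in Section 4, and the proof is completed in Section 5. Section 6 deals with strong-matchings. Finally, Section 7 evaluates the bounds.

## 2 The optimal value of the k-RIS problem

Let $G_{n,d}$ be a uniformly random simple $d$-regular graph on $n$ vertices, with $dn$ even. An event holds *with high probability* (whp) if its probability tends to 1 as $n\to\infty$ with $d$ and $k$ fixed. Logarithms are natural. We write $H(\cdot)$ for the entropy of a probability vector, and $H(x)=H(x,1-x)$.

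For $1\le k<d$ put $u=k/d$ and $v=1-u$. For $0\le x\le 1/(2-u)$ put $y=1-x$, $w=y-xv$ and

$$\Phi(x)=H(x)+x\log\binom dk+d\Big(\frac{ux}{2}\log(ux)+y\log y-\frac w2\log w\Big).\tag{3}$$

We call $(k,d)$ *admissible* if $\Phi(x)\ge0$ for some $x>0$. In that case $\alpha=\alpha(k,d)$ denotes the largest such $x$.

**Theorem 2.1** *There are absolute constants $d_0$ and $C_0$ such that the following holds for all $d\ge d_0$ and $2\le k<d$.*

*(i) If $(k,d)$ is not admissible, then $\alpha_k(G_{n,d})=0$ whp.*

*(ii) If $(k,d)$ is admissible, then $\Phi(\alpha)=0$, $\Phi'(\alpha)<0$, and*

$$\alpha_k(G_{n,d})-\Big(\alpha n-\frac{\log n}{2|\Phi'(\alpha)|}\Big)$$

*is bounded in probability as $n\to\infty$.*

*(iii) Let $k_d=(e^2d^2/2\pi)^{1/3}$. The pair $(k,d)$ is admissible if $k\le k_d-C_0$, and is not admissible if $k\ge k_d+C_0$.*

Two limits are used below. The symbol $O(\cdot)$ hides absolute constants, and $o(1)$ tends to zero as $d\to\infty$, uniformly in $k$ and the other variables. We always assume that $d$ is large enough. The symbols $\sim$, $\lesssim$ and $\asymp$ refer to $n\to\infty$, with constants that may depend on $d$.

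Let $D(a|b)=a\log(a/b)-a+b$, with $D(0|0)=0$. This function is nonnegative, jointly convex and homogeneous of degree one. Taylor's formula gives

$$D(a|b)=(a-b)^2\int_0^1\frac{1-t}{(1-t)b+ta}\,dt,$$

and the integral decreases in $a$. Hence

$$\frac{(a-b)^2}{2\max\{a,b\}}\le D(a|b)\le\frac{(a-b)^2}{b},\tag{4}$$

$$D(a|b)\ge\frac{\log(m/b)-1}{m}\,(a-b)^2\qquad(0\le a\le m,\ 0<b<m).\tag{5}$$

For a probability table $\nu$ whose two marginals both equal $q$, the mutual information is $I(\nu)=2H(q)-H(\nu)=\sum_{X,Y}D(\nu_{XY}|q_Xq_Y)$.

## 3 A first moment upper bound

### 3.1 Counting solutions

We work in the configuration model (see [16]). Each vertex has $d$ half-edges, and the $dn$ half-edges are paired uniformly at random. The resulting multigraph is simple with probability bounded away from zero, and given this event it is distributed as $G_{n,d}$. It therefore suffices to prove Theorem 2.1 in this model, where a loop contributes 2 to a degree.

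Let $Z_s$ be the number of solutions of order $s$. We assume that $ks$ is even and $x=s/n\le1/(2-u)$, since otherwise $Z_s=0$. For even $m$, let $M(m)=(m-1)!!$ be the number of pairings of $m$ points. As $m\to\infty$ we have $M(m)\sim\sqrt2\,(m/e)^{m/2}$.

**Lemma 3.1** *We have $\mathbb EZ_s\lesssim\sqrt n\,e^{n\Phi(x)}$ for all $s$. Uniformly for $x$ in a compact subset of $(0,1/(2-u))$,*

$$\mathbb EZ_s\sim(\pi nxw)^{-1/2}e^{n\Phi(x)}.$$

**Proof.** Choose $S$, choose $k$ half-edges at each of its vertices, and pair them. Join the other half-edges of $S$ to half-edges outside $S$, and pair the remaining $dwn$ half-edges. This gives

$$\mathbb EZ_s=\binom ns\binom dk^sM(ks)\,\frac{(dyn)!}{(dwn)!}\,\frac{M(dwn)}{M(dn)}.\tag{6}$$

Both claims follow from Stirling's formula. □

Given a solution $S$, label each half-edge by $(\sigma,\tau)\in\{0,1\}^2$. Here $\sigma$ indicates whether its own vertex is in $S$, and $\tau$ whether the vertex of its partner is in $S$. The labels have frequencies

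$$\mu_{11}=xu,\qquad\mu_{10}=\mu_{01}=xv,\qquad\mu_{00}=w.$$

Put $c=dx$, $L=\log(1/x)$, $J=dI(\mu)/(2x)$ and $\gamma=dH(u)-\log\binom dk$. Then (3) becomes

$$\Phi(x)=H(x)-\tfrac d2I(\mu)-x\gamma=x\big(H(x)/x-J-\gamma\big).\tag{7}$$

The term of $I(\mu)$ with label $(1,1)$ gives $J\ge\frac12D(k|c)$. The function $H(x)/x$ has derivative $(\log y)/x^2<0$ and lies between $L+1-x$ and $L+1$. Finally, $e^{-\gamma}=\mathbb P(\mathrm{Bin}(d,u)=k)$, and Stirling's formula gives

$$0\le\gamma-\tfrac12\log(2\pi kv)=O\big(1/(kv)\big).\tag{8}$$

### 3.2 The largest zero of Φ

**Lemma 3.2** *Let $1\le k<d$.*

*(i) If $x>0$ and $\Phi(x)\ge0$, then $k=O(d^{2/3})$ and $c\le2k+4\log(ed)$. In particular $x=O(d^{-1/3})$. If moreover $k>\log^2d$, then $c=(1+o(1))k$.*

*(ii) There is an absolute constant $C_0$ such that $\Phi(u)>0$ for $k\le k_d-C_0$, and $(k,d)$ is not admissible for $k\ge k_d+C_0$.*

*(iii) If $(k,d)$ is admissible, then $\Phi(\alpha)=0$, $\Phi'(\alpha)<0$ and $k\le(1+o(1))d\alpha$.*

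**Proof.** (i) By (7),

$$\tfrac12D(k|c)+\gamma\le H(x)/x\le\log(ed/c).\tag{9}$$

Since $D(k|c)\ge D(k|c)-D(k|c/2)\ge c/2-k$, the bound on $c$ follows. It remains to treat $k>\log^2d$. If $c<1$, then $D(k|c)\ge k\log(k/(ec))\ge k+2\log(1/c)$, which contradicts (9). So $c\ge1$ and $D(k|c)=o(1)k$, whence $c=(1+o(1))k$.

By (8) we have $\gamma>1/2$, so (9) forces $x\le0.9$. Thus $u\le0.95$ and $\gamma\ge\frac12\log k-O(1)$. Now (9) gives $k^{3/2}=O(d)$.

(ii) By (i) we may assume $k=O(d^{2/3})$, so that $u^2=O(1/k)$. At $x=u$ we have $J=0$. Also $H(u)/u=\log(e/u)-u/2+O(u^2)$ and $\gamma=\frac12\log(2\pi k)-u/2+O(1/k)$. Hence

$$\Phi(u)/u=\tfrac32\log(k_d/k)+O(1/k).$$

By concavity, $k\log(k_d/k)\ge C_0/2$ for $1\le k\le k_d-C_0$. This proves the first claim if $C_0$ is large.

Now let $k>k_d$ and $\Phi(x)\ge0$ with $x>0$. By (i), $c=(1+o(1))k$. Therefore $H(x)/x-H(u)/u=O(|c-k|/k)$, while $J\ge(c-k)^2/(8k)$ by (4). It follows that

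$$0\le\Phi(x)/x\le\Phi(u)/u+O(1/k).$$

Thus $k-k_d\le k\log(k/k_d)=O(1)$.

(iii) By (i), $\alpha$ is an interior point of the domain. So $\Phi(\alpha)=0$ and $\Phi'(\alpha)\le0$. The bound on $k$ follows from (i) if $k>\log^2d$, and from $\Phi(u)>0$ otherwise.

Suppose that $\Phi'(\alpha)=0$, and let $x=\alpha$. Differentiation of (3) gives

$$\Phi-x\Phi'=(d-1)\log y-\tfrac d2\log w,\qquad e^{2\Phi'}=\binom dk^2u^kx^{k-2}y^{2-2d}w^{2d-k}.$$

Hence

$$w^d=y^{2d-2},\qquad\binom dk^{-2}=u^kx^{k-2}w^{d-k}.\tag{10}$$

The first equation implies $w>y^2$. As $w-y^2=x(u-x)$, we get $\alpha<u$. So $\Phi(u)<0$, and $k>k_d-C_0$ by (ii).

Since $w=(1+v)y-v$, the first equation in (10) is a monic polynomial equation for $y$ over the ring $\mathbb Z[1/d]$. Thus $y$, $x$ and $w$ are integral over this ring. By the second equation, so is the rational number $\binom dk^{-2}$. Therefore every prime factor of $\binom dk$ divides $d$. Every prime power dividing $\binom dk$ is at most $d$, by Legendre's formula. Hence $2^k\le\binom dk\le d^{\log_2d}$, which contradicts $k>k_d-C_0$. □

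Let $(k,d)$ be admissible. By Lemma 3.2, every $x$ sufficiently close to $\alpha$ satisfies

$$x=O(d^{-1/3}),\qquad k\le2c,\qquad|\Phi(x)|\le x.\tag{11}$$

For such $x$ we have $xL=o(1)$ and $J\le L+2$. Using (4) we obtain

$$\frac{(c-k)^2}{c}\le4D(k|c)\le8J\le9L,\qquad J=\tfrac12D(k|c)+o(1).\tag{12}$$

For the last estimate, note that by (4) the other three terms of $I(\mu)$ contribute $O(d(u-x)^2)=O(xL)$ to $J$.

**Example:** Fix $k\ge2$ and let $d$ grow. By (7) and (12), the number $c=d\alpha>k$ satisfies $D(k|c)=2\log(ed/c)-2\gamma+o(1)$. Thus $d\alpha$ differs from $2\log d+(k-2)\log\log d$ by a quantity bounded in terms of $k$. □

## 4 Pairs of solutions

In this section $k\ge2$ and $x$ satisfies (11). In particular $u=o(1)$.

### 4.1 Counting pairs

Two solutions $S,S'$ of order $s=xn$ divide $V$ into the classes

$$A=S\cap S',\qquad B=S\setminus S',\qquad B'=S'\setminus S,\qquad O=V\setminus(S\cup S').$$

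Let $q=(a,b,b,y-b)$ be their densities, where $a+b=x$. We also regard $q$ as a $2\times2$ table, so that $I(q)=2H(x)-H(q)$. Let $N_{XY}=dn\nu_{XY}$ be the number of half-edges in class $X$ whose partner is in class $Y$. The table $\nu$ is symmetric, has row sums $q$, and satisfies

$$\nu_{AA}+\nu_{AB}=\nu_{AA}+\nu_{AB'}=ua,\qquad\nu_{AB}+\nu_{BB}=\nu_{AB'}+\nu_{B'B'}=ub.\tag{13}$$

From now on a *table* is a nonnegative $\nu$ with these properties. It is determined by $a$, $\nu_{AA}$ and $\nu_{BB'}$. It may be read as the joint law of the two labels of a half-edge, each of which has law $\mu$. The *product table* is $\nu^0=\mu\otimes\mu$, with row sums $q^0=(x^2,xy,xy,y^2)$.

At a vertex of $A$, the two solutions select two $k$-subsets $U,U'$ of the half-edges. The average of $|U\setminus U'|$ over $A$ is $\eta=d\nu_{AB}/a$. (If $a=0$, all terms below that involve $\eta$ are omitted.) For independent uniform $U,U'$, the variable $|U\setminus U'|$ has the hypergeometric law

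$$h_i=\binom ki\binom{d-k}i\Big/\binom dk,$$

with mean $kv$ and variance $(kv)^2/(d-1)$. Let $P_A$ be the probability that $an$ independent copies of it have sum $N_{AB}$. Chernoff's bound gives $P_A\le e^{-an\Lambda(\eta)}$, where

$$\Lambda(\eta)=\min_p\sum_ip_i\log(p_i/h_i)$$

and $p$ ranges over the laws on $\{0,\dots,k\}$ with mean $\eta$.

Let $T(\nu)$ be the expected number of pairs $(S,S')$ with table $\nu$. To compute it, choose the classes and mark each half-edge with the class of its partner. The number of markings is

- $\binom dk^{2an}P_A$ on $A$;
- $\binom dk^{bn}(kbn)!\,((d-k)bn)!/\prod_YN_{BY}!$ on $B$, and the same on $B'$;
- $(dq_On)!/\prod_YN_{OY}!$ on $O$.

Each marking admits $\prod_XM(N_{XX})\prod_{X<Y}N_{XY}!$ pairings. After cancellation,

$$T(\nu)=\frac{n!\,\binom dk^{2s}P_A}{\prod_X(q_Xn)!}\cdot\frac{(kbn)!^2\,((d-k)bn)!^2\,(dq_On)!}{N_{BB}!^2\,N_{BB'}!\,N_{BO}!^2\,N_{OO}!}\cdot\frac{\prod_XM(N_{XX})}{M(dn)}.\tag{14}$$

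Let $(\beta_i)$ and $(\beta_i')$ be the laws $\mathrm{Bin}(k,\eta/k)$ and $\mathrm{Bin}(d-k,\eta/(d-k))$. With $p$ ranging as above, define

$$W(\eta)=\min_p\sum_ip_i\log\frac{p_i}{\beta_i\beta_i'}.$$

Let $\nu_A=(k-\eta,\eta,\eta,d-k-\eta)/d$ be the normalized row $A$ of $\nu$. For every $p$ with mean $\eta$,

$$\sum_ip_i\log\frac{h_i}{\beta_i\beta_i'}=kH\Big(\frac\eta k\Big)+(d-k)H\Big(\frac\eta{d-k}\Big)-\log\binom dk=dH(\nu_A)-\gamma-2\log\binom dk.$$

Therefore

$$2\log\binom dk-\Lambda(\eta)=dH(\nu_A)-\gamma-W(\eta).\tag{15}$$

Now replace, in (14), each $m!$ by $(m/e)^m$, each $M(m)$ by $(m/e)^{m/2}$, and $P_A$ by $e^{-an\Lambda(\eta)}$. In the exponent, divided by $n$, the classes contribute $H(q)$ and the pairings contribute $-\frac d2H(\nu)$. By (15), the markings contribute $d(H(\nu)-H(q))-(a+2b)\gamma-aW(\eta)$. So we obtain $e^{n\Psi(\nu)}$, where

$$\Psi(\nu)=H(q)-\tfrac d2I(\nu)-(x+b)\gamma-aW(\eta).\tag{16}$$

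The function $W$ measures the cost of requiring degree exactly $k$ in both solutions. We need three estimates for it.

**Lemma 4.1** *There are absolute constants $\delta_0,C_1>0$ such that, for $0\le\eta\le k$,*

*(i) $W(\eta)\ge\eta\log(1/\eta)$;*

*(ii) $W(\eta)\ge\delta_0\log(1+\eta)$;*

*(iii) $\gamma-W(\eta)\le C_1t^2$ if $t=1-\eta/(kv)$ is at most $1/2$.*

**Proof.** Part (i) follows from $\sum_ip_i\log(p_i/\beta_i)\ge0$ and $\beta'_i\le\eta^i$.

By Jensen's inequality, $W(\eta)\ge-\log\sum_i\beta_i\beta_i'$. Since $\eta/(d-k)\le1/2$, Fourier inversion gives

$$\sum_i\beta_i\beta_i'\le\max_i\beta_i'\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\eta(1-\cos\theta)/2}\,d\theta.\tag{17}$$

The right-hand side is strictly decreasing in $\eta$. It equals $1-\eta/2+O(\eta^2)$ near zero and is $O(\eta^{-1/2})$ for large $\eta$. This proves (ii).

For (iii), fix a $k$-subset $U$ of $\{1,\dots,d\}$ and put $\phi_j(U)=(\mathbf 1_{j\in U}-u)/\sqrt{uv}$. Form a random set $U'$ by independently deleting each element of $U$ with probability $\eta/k$ and adding each other element with probability $\eta/(d-k)$. Then $\mathbb P(|U'|=k)=\sum_i\beta_i\beta'_i$. With respect to the product measure with parameter $u$, the law of $U'$ has density $\prod_j(1+t\phi_j(U)\phi_j(U'))$. Hence, for independent uniform $k$-subsets $U,U'$,

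$$F(t):=e^\gamma\sum_i\beta_i\beta_i'=\mathbb E\prod_{j=1}^d\big(1+t\phi_j(U)\phi_j(U')\big)=\sum_{j=0}^d\binom dj\big(\mathbb E\,\phi_1(U)\cdots\phi_j(U)\big)^2t^j.$$

This polynomial has nonnegative coefficients, constant term 1 and no linear term. By (8) and (17), $F(1/2)=O(1)$. Since $t\ge-u/v\ge-1/2$, we conclude that $\gamma-W(\eta)\le\log F(t)\le4F(1/2)\,t^2$. □

### 4.2 Pairs with small intersection

Define $\hat\nu_{XY}=\nu^0_{XY}\,q_Xq_Y/(q^0_Xq^0_Y)$.

**Lemma 4.2** *There is an absolute constant $\rho_0>0$ such that every table with $a\le\rho_0x$ satisfies*

$$2\Phi(x)-\Psi(\nu)\ge\tfrac12I(q)+\tfrac d4\sum_{X,Y}D(\nu_{XY}|\hat\nu_{XY}).$$

**Proof.** By (7) and (16),

$$2\Phi-\Psi=I(q)+\tfrac d2\big(I(\nu)-2I(\mu)\big)-a\big(\gamma-W(\eta)\big).\tag{18}$$

Let $f_1(\sigma)=(\sigma-x)/\sqrt{xy}$ and $r_1=(a-x^2)/(xy)$. If the class $X$ has membership indicators $(\sigma,\sigma')$, then $q_X/q_X^0=1+r_1f_1(\sigma)f_1(\sigma')$. Put

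$$\chi=\mathbb E_\mu f_1(\sigma)f_1(\tau)=(u-x)/y.$$

Expanding the product gives $\sum\hat\nu_{XY}=1+\chi^2r_1^2$. Both labels have law $\mu$ under $\nu$, so

$$I(\nu)-2I(\mu)=\sum_{X,Y}\nu_{XY}\log\frac{\nu_{XY}}{\hat\nu_{XY}}=\sum_{X,Y}D(\nu_{XY}|\hat\nu_{XY})-\chi^2r_1^2.$$

It is therefore enough to prove

$$\tfrac d2\chi^2r_1^2+a\big(\gamma-W(\eta)\big)\le\tfrac12I(q)+\tfrac d4D(\nu_{AA}|\hat\nu_{AA}).\tag{19}$$

Put $\Delta=(a-x^2)^2/x$. By (5) and (12), for $d$ large in terms of $\rho_0$,

$$I(q)\ge D(a|x^2)\ge\frac{L\Delta}{2\rho_0},\qquad\frac d2\chi^2r_1^2=\frac{(c-k)^2}{2cy^4}\,\Delta\le5L\Delta.\tag{20}$$

This settles the case $a=0$ if $\rho_0\le1/20$. So assume $a>0$, and let $z=k-\eta$ and $z_0=kua/x^2$. Then $dD(\nu_{AA}|\hat\nu_{AA})=aD(z|z_0)$. Since $u\le2x$, we have $z_0\le2\rho_0k$. Thus (5) gives

$$D(z|z_0)\ge\ell_0(z-z_0)^2/k,\qquad\ell_0=\log\frac1{2\rho_0}-1.$$

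We can make $\ell_0$ as large as we wish by taking $\rho_0$ small.

Let $t=1-\eta/(kv)=(z-ku)/(kv)$. If $t>1/2$, then $z\ge k/2$ and $z-z_0\ge k/4$. As $W\ge0$ and $\gamma=O(k)$, we get $\gamma-W(\eta)\le\frac14D(z|z_0)$.

If $t\le1/2$, we use Lemma 4.1(iii) and

$$t^2\le3(z-z_0)^2/k^2+3u^2(a-x^2)^2/x^4.$$

Since $au^2/x^4\le4\rho_0/x$, in both cases we obtain

$$a\big(\gamma-W(\eta)\big)\le\tfrac a4D(z|z_0)+12C_1\rho_0\Delta.$$

Together with (20), this proves (19) for a sufficiently small absolute constant $\rho_0$. □

### 4.3 Pairs with large intersection

The next lemma is the one that needs $k\ge2$.

**Lemma 4.3** *Every table with $a\ge\rho_0x$ satisfies $\Psi(\nu)\le\Phi(x)-b/2$.*

**Proof.** If $b=0$, then $\Psi=\Phi$. Otherwise put

$$\rho=a/x,\qquad\varepsilon=b/x=1-\rho,\qquad\theta=\nu_{AB}/(ub)\in[0,1],\qquad\zeta=k\theta/\rho.$$

Then $\eta=\varepsilon\zeta$ and $\zeta\le k/\rho_0$. Let $\kappa=D(\theta|\rho)+D(1-\theta|\varepsilon)$. By (7) and (16),

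$$\Psi-\Phi=xH(\varepsilon)+yH(b/y)-\tfrac d2\big(I(\nu)-I(\mu)\big)-b\gamma-aW(\eta).\tag{21}$$

We first bound the information term. Let $\tilde\nu$ be the following law on pairs of classes. Draw $(\sigma,\tau)$ from $\mu$, and then refine the two coordinates independently according to $q$, given membership in $S$. Then

$$I(\nu)-I(\mu)=\sum_{X,Y}D(\nu_{XY}|\tilde\nu_{XY}).$$

With $c_1=cv/y$ and $c_2=cw/y^2$, four of the entries are as follows.

| $XY$ | $AB$ | $BB$ | $AB'$ | $B'B'$ |
|---|---|---|---|---|
| $d\nu_{XY}/b$ | $k\theta$ | $k(1-\theta)$ | $k\theta$ | $k(1-\theta)$ |
| $d\tilde\nu_{XY}/b$ | $k\rho$ | $k\varepsilon$ | $c_1\rho$ | $c_2\varepsilon$ |

Keep only these terms and the terms $BA$ and $B'A$. For every $m>0$ we have

$$D(k\theta|m\rho)=\rho D(\zeta|m),\qquad D(k(1-\theta)|m\varepsilon)=D(k|m)+k\kappa-\rho D(\zeta|m).$$

Hence

$$\frac d{2b}\big(I(\nu)-I(\mu)\big)\ge k\kappa+\tfrac12D(k|c_2)+\rho\Big(\tfrac12D(\zeta|k)+D(\zeta|c_1)-\tfrac12D(\zeta|c_2)\Big).$$

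Next we replace $c_1$ and $c_2$ by $c$. We have $|c_i-c|\le2x|c-k|\le2xc$ and $\partial_mD(\zeta|m)=(m-\zeta)/m$. By (4), (12) and $\zeta\le k/\rho_0$,

$$|D(\zeta|c_i)-D(\zeta|c)|=O(x)\,\frac{(c-k)^2+(\zeta-k)^2}{c}=O(x)\big(L+D(\zeta|k)\big).$$

The same estimate holds with $k$ in place of $\zeta$. The errors $O(x)D(\zeta|k)$ are absorbed by the term $\frac12D(\zeta|k)$. Using (12) and $xL=o(1)$, we get

$$\frac d{2b}\big(I(\nu)-I(\mu)\big)\ge J+k\kappa+\frac\rho2D(\zeta|c)-o(1).\tag{22}$$

For the entropy terms in (21), the inequality $H(t)\le t\log(e/t)$ gives

$$xH(\varepsilon)+yH(b/y)\le b\big(2\log(1/\varepsilon)+L+2\big).$$

By (7) and (11), $L\le J+\gamma+x$. So (21) and (22) yield

$$\frac{\Psi-\Phi}{b}\le2\log\frac1\varepsilon+2+o(1)-k\Xi-\frac\rho2D(\zeta|c),\qquad\text{where }\ \Xi=\kappa+\frac{\rho W(\eta)}{k\varepsilon}\ge0.$$

It remains to prove that

$$k\Xi+\frac\rho2D(\zeta|c)\ge2\log\frac1\varepsilon+3.\tag{23}$$

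We have $\kappa\ge(1-\theta)\log(1/\varepsilon)-\log2$. Lemma 4.1(i) gives

$$\frac{\rho W(\eta)}{k\varepsilon}\ge\theta\log\frac1\eta\ge\theta\log\frac1\varepsilon-\log\frac k{\rho_0}.$$

Adding these inequalities eliminates $\theta$:

$$\Xi\ge\log(1/\varepsilon)-\log(2k/\rho_0).\tag{24}$$

Let $k_0$ be a sufficiently large constant, depending only on $\rho_0$ and $\delta_0$.

*Case 1: $k\le k_0$.* Then $\gamma=O(1)$, so $J\ge L-O(1)$ tends to infinity with $d$. By (12) and $c\ge k/2$, so does $c$. Since $\zeta=O(1)$, so does $D(\zeta|c)$. Now (23) follows from $k\Xi\ge2\Xi$ and (24).

*Case 2: $k>k_0$ and $\varepsilon\le k^{-3}$.* By (24), $k\Xi\ge\frac k2\log(1/\varepsilon)$, which suffices.

*Case 3: $k>k_0$, $\varepsilon>k^{-3}$ and $\theta\le\rho/2$.* By (4), $k\Xi\ge kD(\theta|\rho)\ge k\rho_0/8\ge6\log k+3$, which suffices.

*Case 4: $k>k_0$, $\varepsilon>k^{-3}$ and $\theta>\rho/2$.* Here $\eta\ge k\varepsilon/2$, so Lemma 4.1(ii) gives

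$$k\Xi\ge\rho_0\delta_0\,\frac{\log(1+k\varepsilon/2)}{\varepsilon}.$$

The right-hand side decreases in $\varepsilon$. For $\varepsilon\le k^{-1/2}$ it is at least $\rho_0\delta_0\sqrt k\ge6\log k+3$. For $\varepsilon>k^{-1/2}$ it is at least $3/\varepsilon\ge2\log(1/\varepsilon)+3$. This proves (23). □

## 5 Tightness of the first moment bound

In Sections 5.1 and 5.2 the pair $(k,d)$ is admissible and $k\ge2$. We take $s=s(n)$ with $ks$ even and $s/n\to\alpha$, and write $Z=Z_s$. All limiting quantities are evaluated at $x=\alpha$.

### 5.1 Short cycles

Let $X_\ell$ be the number of cycles of length $\ell\ge1$. These variables are asymptotically independent and Poisson, with means $\lambda_\ell=(d-1)^\ell/(2\ell)$. We use the small subgraph conditioning theorem in the following form (see [10] and [16, Theorem 4.1]). Here $(X)_m$ denotes a falling factorial.

**Theorem 5.1** *Let $Z\ge0$ be a random variable in the configuration model with $\mathbb EZ>0$. Suppose that there are numbers $\delta_\ell>-1$, $\ell\ge1$, such that*

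$$\frac{\mathbb E\big[Z\prod_\ell(X_\ell)_{m_\ell}\big]}{\mathbb EZ}\to\prod_\ell\big(\lambda_\ell(1+\delta_\ell)\big)^{m_\ell}\tag{25}$$

*for every finitely supported sequence $(m_\ell)$ of nonnegative integers. Suppose also that $\mathbb EZ^2/(\mathbb EZ)^2\to\exp(\sum_\ell\lambda_\ell\delta_\ell^2)<\infty$. Then $Z>0$ whp.*

Let $R$ be the operator on $L^2(\mu)$ that exchanges $\sigma$ and $\tau$, and put $\omega=xv/y$. The functions

$$f_1=\frac{\sigma-x}{\sqrt{xy}},\qquad f_2=\frac{\sigma(\tau-u)}{\sqrt{xuv}}$$

are orthonormal and have mean zero. Define

$$R_0=\big(\langle f_i,Rf_j\rangle\big)_{i,j}=\begin{pmatrix}\chi&\sqrt{uv/y}\\ \sqrt{uv/y}&v\end{pmatrix},\qquad K_0=\begin{pmatrix}1&0\\0&-\frac1{d-1}\end{pmatrix},\qquad\Theta=K_0R_0.$$

The matrix $R_0$ has trace $1-\omega$ and determinant $-\omega$. So its eigenvalues are $1$ and $-\omega$.

**Lemma 5.2** *Relation (25) holds with $\delta_\ell=\operatorname{tr}\Theta^\ell>-1$, and*

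$$\exp\Big(\sum_\ell\lambda_\ell\delta_\ell^2\Big)=\det\big(I-(d-1)\Theta\otimes\Theta\big)^{-1/2}<\infty.$$

**Proof.** The left-hand side of (25) is an expectation conditional on a fixed set $S$ being a solution. Under this conditioning the labels can be generated first. At each vertex of $S$, a uniform $k$-subset of the half-edges gets the label $(1,1)$. Outside $S$, a uniform subset containing a fraction $\omega$ of the half-edges gets the label $(0,1)$. The half-edges are then paired uniformly, subject to partners having reversed labels.

Let $K(\xi,\xi')$ be the limiting probability that a half-edge has label $\xi'$, given that another half-edge at the same vertex has label $\xi$. As an operator, $K$ fixes $1$ and $f_1$, multiplies $f_2$ by $-1/(d-1)$, and annihilates $(1-\sigma)(\tau-\omega)$. These four functions form an orthogonal basis of $L^2(\mu)$.

A rooted oriented $\ell$-cycle is given by $\ell$ vertices, each with an entering and a leaving half-edge. For given labels $\xi_i,\xi_i'$ there are asymptotically $nd(d-1)\mu_{\xi_i}K(\xi_i,\xi'_i)$ choices at position $i$. The leaving half-edge can be paired with the next entering one only if $\xi_{i+1}$ is the reverse of $\xi_i'$. The probability is then asymptotic to $1/(dn\mu_{\xi_{i+1}})$. Summing over the labels and dividing by $2\ell$, we see that the conditional mean of $X_\ell$ tends to

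$$\lambda_\ell\operatorname{tr}(KR)^\ell=\lambda_\ell(1+\operatorname{tr}\Theta^\ell).$$

The same count factorizes over vertex-disjoint cycles. A union of distinct cycles that are not all disjoint has more edges than vertices, so such unions contribute $\lesssim1/n$. This proves (25).

We have $\operatorname{tr}\Theta=\chi-v/(d-1)$ and $\det\Theta=\omega/(d-1)$. Also $d\chi^2=O(xL)=o(1)$ by (12), and $\omega=o(1)$. So both eigenvalues of $\Theta$ have modulus $o(1)/\sqrt d$. Hence $|\delta_\ell|<1$, and the series

$$\sum_\ell\lambda_\ell\delta_\ell^2=\sum_\ell\frac{\operatorname{tr}\big((d-1)\Theta\otimes\Theta\big)^\ell}{2\ell}$$

converges to $-\frac12\log\det(I-(d-1)\Theta\otimes\Theta)$. □

### 5.2 The second moment

**Lemma 5.3** *If $\mathbb EZ\to\infty$, then $\mathbb EZ^2/(\mathbb EZ)^2\to\det(I-(d-1)\Theta\otimes\Theta)^{-1/2}$.*

**Proof.** We have $\mathbb EZ^2=\sum_\nu T(\nu)$. The sum is over the tables for which $an$, $N_{AA}/2$ and $N_{BB'}$ are integers. The remaining parity conditions follow because $ks$ and $dn$ are even.

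*Large intersections.* Let $a\ge\rho_0x$ and $m=bn$. In the numerator of (14), every factorial other than $n!$ and $(dq_On)!$ has argument at most $dm$. In the denominator, $an$, $q_On$ and $N_{OO}\ge dn(1-4x)$ are all of order $n$. Stirling's formula and Lemmas 3.1 and 4.3 give

$$T(\nu)\lesssim(m+1)^2n^{-1/2}e^{n\Psi(\nu)}\lesssim(m+1)^2e^{-m/2}\,\mathbb EZ.$$

There are $\lesssim(m+1)^2$ tables for each $m$. Their total contribution is therefore $\lesssim\mathbb EZ$, which is negligible compared with $(\mathbb EZ)^2$.

*Small intersections.* Let $a\le\rho_0x$. The array $\hat\nu$ is a smooth function of $q$, equal to $\nu^0$ at $q^0$. So Lemma 4.2 and (4) imply

$$\|\nu-\nu^0\|^2\lesssim2\Phi(x)-\Psi(\nu).\tag{26}$$

There are $\lesssim n^3$ tables, and $T(\nu)\lesssim n^3e^{n\Psi(\nu)}$ for each of them. Hence only tables with $\|\nu-\nu^0\|\le n^{-2/5}$ matter. For these, the local limit theorem, applied after exponential tilting, gives

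$$P_A\sim\frac{\sqrt{d-1}}{xkv\sqrt{2\pi n}}\,e^{-an\Lambda(\eta)}.$$

At $\nu^0$ the entries $BB$, $BB'$, $BO$ and $OO$ are $xuw$, $x^2v^2$, $xvw$ and $w^2$. Stirling's formula in (14) gives

$$T(\nu)\sim\frac{2^{3/2}}{(2\pi n)^{5/2}}\cdot\frac{y\sqrt{d-1}}{d^{3/2}x^4uv^2w^3}\,e^{n\Psi(\nu)}.$$

Use the coordinates

$$r_1=\frac{a-x^2}{xy},\qquad r_2=\frac{\nu_{AA}-u^2a}{xuv},\qquad r_3=\nu_{BB'}-x^2v^2.$$

In these coordinates there are $n^3d^2x^2yuv/2$ tables per unit volume. Let $Q$ be the Hessian of $2\Phi-\Psi$ at $r=0$. By (26) it is positive definite. Approximating the sum by a Gaussian integral and using Lemma 3.1, we get

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\to\frac{y^2}{xvw^2}\sqrt{\frac{d(d-1)}{2\det Q}}.\tag{27}$$

*The determinant.* By (15), $\gamma-W(\eta)=dI(\nu_A)-\Lambda(\eta)$, where $\nu_A$ is viewed as a $2\times2$ table. To second order in $t=1-\eta/(kv)$, this equals $dt^2/2-(d-1)t^2/2=t^2/2$. Also $r_2=at/x$, and

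$$I(\nu)-2I(\mu)=\sum_{X,Y}D(\nu_{XY}|\nu^0_{XY})-2I(q).$$

Put $h=\nu/\nu^0-1\in L^2(\mu)\otimes L^2(\mu)$. Expanding (18) to second order gives

$$r^TQr=\tfrac d2\|h\|^2-(d-1)r_1^2-r_2^2.$$

A unit change in $r_3$ raises the entries $BB'$ and $B'B$ by 1. It lowers the four entries between $B\cup B'$ and $O$ by 1, and raises $OO$ by 2. Hence

$$Q_{33}=d\Big(\frac1{x^2v^2}+\frac2{xvw}+\frac2{w^2}\Big)=\frac{dy^2(1+\omega^2)}{x^2v^2w^2}.$$

Let $Q'$ be the matrix of the form $\min_{r_3}r^TQr$, so that $\det Q=Q_{33}\det Q'$. Since $w/y=1-\omega$, the limit in (27) equals

$$\Big(\frac{2(1-\omega)^2(1+\omega^2)\det Q'}{d-1}\Big)^{-1/2}.\tag{28}$$

The linear conditions defining a table say precisely that $h$ has mean zero in each factor, is fixed by $R\otimes R$, and is orthogonal to $f_1\otimes f_2$ and $f_2\otimes f_1$. Moreover $\langle h,f_i\otimes f_i\rangle=r_i$ for $i=1,2$.

Put $\mathbf R=R_0\otimes R_0$, with rows indexed by $11,12,21,22$. The projections of the four functions $f_i\otimes f_j$ onto the fixed space of $R\otimes R$ have Gram matrix $(I+\mathbf R)/2$. Thus the minimum of $\|h\|^2$ over $r_3$ is $2\xi^T(I+\mathbf R)^{-1}\xi$, where $\xi=(r_1,0,0,r_2)^T$. If $\Gamma$ denotes the principal submatrix of $(I+\mathbf R)^{-1}$ with indices $11,22$, then

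$$Q'=d\,\Gamma-\operatorname{diag}(d-1,1).$$

Finally, let $\mathbf E=I+(d-1)K_0\otimes K_0=\operatorname{diag}(d,0,0,\frac d{d-1})$. Then

$$I-(d-1)\Theta\otimes\Theta=\big(I-\mathbf E+\mathbf E(I+\mathbf R)^{-1}\big)(I+\mathbf R).$$

In the first factor, the two middle rows are rows of the identity matrix. Its principal submatrix with indices $11,22$ is $\operatorname{diag}(1,\frac1{d-1})Q'$. So its determinant is $\det Q'/(d-1)$. The second factor has determinant $2(1-\omega)^2(1+\omega^2)$. Comparison with (28) completes the proof. □

### 5.3 Proof of the main theorem

**Proof of Theorem 2.1.** Part (iii) and the assertions on $\Phi$ in (ii) are contained in Lemma 3.2.

Suppose that $(k,d)$ is not admissible. Then $k>k_d-C_0\ge8$. As $x\to0$ we have $\Phi(x)/(x\log x)\to k/2-1$. So $\Phi(x)\le2x\log x$ on some interval $(0,x_0]$ with $x_0\le1/e$. By Lemma 3.1, $\mathbb EZ_s\lesssim n^{-3/2}$ for $1\le s\le x_0n$. For $x\ge x_0$, the function $\Phi$ is bounded above by a negative constant. Hence $\sum_{s\ge1}\mathbb EZ_s\to0$, which proves (i).

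Now let $(k,d)$ be admissible, and put $s_n=\alpha n-\log n/(2|\Phi'(\alpha)|)$. It suffices to show that $|\alpha_k-s_n|\le m_n$ whp for every sequence $m_n\to\infty$ with $m_n\le\log n$. By Lemma 3.1,

$$\mathbb EZ_s\asymp e^{-|\Phi'(\alpha)|(s-s_n)}\qquad(|s-\alpha n|\le\log^2n,\ ks\text{ even}).\tag{29}$$

There is also a $\delta>0$ with $\Phi(x)\le-\delta(x-\alpha)$ for all $x\ge\alpha$. So the expected number of solutions of order above $\alpha n+\log^2n$ tends to zero. Together with (29), this gives $\sum_{s>s_n+m_n}\mathbb EZ_s\to0$.

For the lower bound, choose an even $s\in[s_n-m_n,s_n-m_n+2]$. Then $\mathbb EZ_s\to\infty$ by (29). By Lemmas 5.2 and 5.3, Theorem 5.1 applies, and $Z_s>0$ whp. □

## 6 Strong-matchings

For $k=0$ the first moment bound is not attained, because a typical solution can be modified locally in linearly many places (see [6]). The same argument applies to $k=1$.

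**Proposition 6.1** *For every sufficiently large $d$ there is a $\delta>0$ such that $\alpha_1(G_{n,d})\le(\alpha(1,d)-\delta)n$ whp.*

**Proof.** By Lemma 3.2, the pair $(1,d)$ is admissible and $\Phi(\alpha)=0$. Condition on $S$ being a solution of order $s$, with $s/n$ near $\alpha$. Call a vertex outside $S$ *spare* if exactly one of its half-edges is paired into $S$.

The labels outside $S$ are independent Bernoulli variables with parameter $xv/y$, conditioned on their sum taking its mean value. This event has probability at least $1/(dn+1)$. By Chernoff's bound there is a $\delta'>0$, uniform for $s/n$ near $\alpha$, such that there are at least $\delta'n$ spare vertices except with probability $e^{-\delta'n}$.

Suppose that the graph is simple and that $S$ has this many spare vertices. Among them choose $\delta''n$ vertices at pairwise distance at least 5, where $\delta''>0$ depends only on $d$. Each chosen vertex $i$ has one neighbor $j\in S$, and $i$ can replace the vertex matched to $j$. These replacements can be made independently, so $Z_s\ge2^{\delta''n}$.

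By Markov's inequality, the probability that the graph is simple and $Z_s>0$ is at most $(e^{-\delta'n}+2^{-\delta''n})\,\mathbb EZ_s$. For small $\delta$ this tends to zero when $s$ is the largest even integer not exceeding $(\alpha-\delta)n$. Every larger strong-matching contains one of order $s$, and the claim follows. □

## 7 Evaluation of bounds

We now compare the optimal value with the bounds in (2). For $t\ge0$ let $g(t)$ be the largest $c$ with $D(t|c)\le2\log d+3$. Then $g(k)=(2+o(1))\log d$ for fixed $k$, and $g(k)=(1+o(1))k$ for $k>\log^2d$.

**Theorem 7.1** *Let $d\ge d_0$ and $k\ge2$, and let $(k,d)$ be admissible. Then $G=G_{n,d}$ satisfies whp*

$$(1-o(1))\,\frac{g(k)\,n}{d}\le V(IP)\le V(DLIP)\le\frac{g(k)\,n}{d},$$

$$\tfrac14\upsilon_k(G)\le V(QIP)\le\upsilon_k(G)=(1+o(1))\,\frac{(k+2\sqrt d)\,n}{d},$$

*where $o(1)$ tends to zero as $d\to\infty$, uniformly in $k$.*

**Proof.** By Theorem 2.1, the first inequality follows once we show that $c=d\alpha$ equals $(1+o(1))g(k)$. For $k>\log^2d$ this is Lemma 3.2(i). For $k\le\log^2d$ we have $k<c=O(\log^2d)$, and $c\le g(k)$ by (9). Then (7) and (12) give $D(k|c)=(2+o(1))\log d$. By convexity,

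$$\frac{c-k}{g(k)-k}\ge\frac{D(k|c)}{D(k|g(k))}=1-o(1).$$

Next consider arbitrary sets $S$ of order $s=cn/d$ that induce average degree $k'$. Their expected number is given by (6), with $k'$ in place of $k$ and $\binom{ds}{k's}$ in place of $\binom dk^s$. As in (7), it is

$$\lesssim\sqrt n\,\exp\Big(s\big(\log(ed/c)-\tfrac12D(k'|c)\big)\Big).$$

This is exponentially small if $c\ge1$ and $c>g(k')$. The function $g$ is concave, since $D$ is jointly convex. It is also nonnegative on $[0,\infty)$, and hence nondecreasing, so $g\ge g(0)>1$. Thus whp every nonempty $S$ satisfies $|S|\le g(k')n/d$.

Give all multipliers the value $\lambda=g'(k)/g(k)$. The Lagrangian objective at $S$ is then $|S|(1-\lambda(k'-k))$. If this is positive, concavity of $g$ bounds it by

$$\frac nd\,g(k)\big(1+\lambda(k'-k)\big)\big(1-\lambda(k'-k)\big)\le\frac nd\,g(k).$$

This proves the bound on $V(DLIP)$.

As $G$ is regular, the concave program defining $\upsilon_k(G)$ is stationary at the constant vector with entries $t=(k+\tau_G)/(d+\tau_G)$. So $\upsilon_k(G)=tn$. Moreover $\tau_G\to2\sqrt{d-1}$ in probability. The upper bound here is Friedman's theorem [8], and the lower bound follows from McKay's limiting eigenvalue distribution [12].

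Finally, the objective of $(QIP)$ at a set $S$ spanning $e(S)$ edges is at least $|S|-2e(S)/(k+\tau_G)$. Selecting each vertex independently with probability $t/2$ gives an expected value of at least $tn/4$. □

For fixed $k\ge2$ and large $d$, the bounds $V(QIP)$ and $\upsilon_k(G)$ therefore exceed the optimum by a factor of order $\sqrt d/\log d$. By [1], $V(QIP)$ is the Lagrangian bound with all multipliers equal to $1/(k+\tau_G)$. So the loss in (2) comes, up to a constant factor, from this choice of multipliers. For $k$ much larger than $\sqrt d$ and at most $k_d-C_0$, all the bounds in (2) are asymptotically tight. For $k_d+C_0\le k<d$ the optimum is zero whp, although $\upsilon_k(G)\ge kn/d$.

**Remark.** Theorem 2.1 leaves finitely many pairs $2\le k<d$ open, namely those with $d<d_0$. An attractive one is $(k,d)=(3,4)$, for which (3) gives $\Phi(2/3)=0$ exactly. This suggests that the largest induced cubic subgraph of a random 4-regular graph covers asymptotically two thirds of the vertices. Our estimates do not reach this case.
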